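# The Switching Cost of Secure Neighbor Selection in Multi-Agent Systems under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many communication links must be set up to keep a directed spanning tree among normal agents while Byzantine agents are successively isolated. The candidate links form a known undirected graph on $N$ agents, and the survivors are assumed to remain connected in it. If $\varepsilon N$ spare links are allowed, with $0<\varepsilon<1$ fixed, the optimal worst-case total is $\Theta(N\log N)$. The upper bound holds against adaptive attackers, however many agents they compromise. The lower bound holds already for 1-local attacks. Without spare links, a shortest-path repair costs $O(N(F+\log N)\log N)$ under $F$-local attacks, and an optimal $O(N\log N)$ on planar graphs. In contrast, there are 2-robust graphs and 1-local attacks on which every execution of the eigenvector-based active secure neighbor selection strategy costs $\Omega(N^2/\log^2N)$.

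## I. Introduction

A few Byzantine agents can prevent a multi-agent system from reaching consensus. One class of defenses filters extreme values and relies on many redundant links [1]. Another detects and isolates the attackers, and needs the remaining communication graph to stay connected [2].

Gao et al. [3] proposed to rebuild the communication graph instead. In their active secure neighbor selection (ASNS) strategy, a *pre-discriminative graph* lists the links that may be used. After each detection, agents select in-neighbors by comparing entries of a Laplacian eigenvector, following [4]. One in-neighbor per non-root agent suffices.

This minimizes the number of links in use at one time. It leaves open how many links are set up during the whole attack, although each may require authentication or a new channel assignment. One isolation can reverse a long chain of links, and the immediate bound for a single-in-neighbor strategy is only $O(N^2)$.

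In dynamic graph algorithms, this kind of cost is called recourse. Link reversal restores routes after failures, but can take quadratically many reversals [5]. Maximum forests of directed trees can be maintained with $O(N\log^2N)$ changes when vertices arrive with all their incoming arcs [6], whereas individual arc arrivals can force $\Omega(N^2)$ changes [7]. Undirected spanners can be maintained under edge deletions with recourse linear in the number of edges [8]. These results do not give a near-linear bound for a directed spanning tree under vertex deletions, and we know of no earlier one.

The contributions are as follows. Throughout, the pre-discriminative graph is undirected and remains connected on the survivors.

1. With $\varepsilon N$ spare links, $0<\varepsilon\le1$, a total of $O(\varepsilon^{-1}N\log N)$ new links suffices for every graph and attack (Theorem 2). With none, $O(N(F+\log N)\log N)$ suffices for $F$-local attacks, and $O(N\log N)$ for planar graphs (Theorem 1).
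2. For fixed $\varepsilon<1$, every strategy with $\varepsilon N$ spare links needs $\Omega(N\log N)$ new links on some planar graph under a 1-local attack. On $(F+1)$-robust graphs, $\Omega(N\log F)$ can be forced for $15\le F\le(N-2)/4$ (Theorem 3).
3. On some 2-robust graphs under 1-local attacks, the unit-weight ASNS strategy needs $\Omega(N^2/\log^2N)$ new links, whichever leaders and in-neighbors it chooses (Theorem 4).

Section II collects graph-theoretic tools, and Section III states the problem. Section IV designs the strategies. Section V gives the lower-bound examples, and Section VI concludes.

## II. Preliminaries

We write $\log$ for the base-2 logarithm and put $b=\lceil\log N\rceil$, where $N\ge3$. The subgraph of $G$ induced by $A$ is $G[A]$. The *girth* is the length of a shortest cycle. Given a partition of a graph into connected *cells*, its *quotient* is the simple graph obtained by contracting them.

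A graph is *$r$-robust* if, of any two disjoint nonempty vertex sets, one contains a vertex with at least $r$ neighbors outside that set. The complete graph on $2r-1$ vertices is $r$-robust, and adding a vertex with at least $r$ neighbors preserves $r$-robustness [1].

We use Mader's theorem: a graph of average degree at least $4\Lambda$ contains a $\Lambda$-vertex-connected subgraph [9, Theorem 1.4.3]. The next lemma is also standard; part (b) follows Thomassen [10].

**Lemma 1.** Let $J$ be connected, with $N$ vertices and $N-1+q$ edges, and let $\rho\ge0$ be an integer.

(a) If $\rho\ge b$ and the girth exceeds $2\rho+1$, then $q\le Nb/\rho$.

(b) If $q>0$ and the girth exceeds $8\rho+2$, then $J$ has a partition into at most $N/(\rho+1)$ cells, each inducing a tree of diameter at most $4\rho$, whose quotient has at least $q$ edges.

*Proof.* (a) Let $X_j$ be the ball of radius $j$ about a vertex. Some $j<\rho$ satisfies $|X_{j+1}|\le N^{1/\rho}|X_j|$. Since $X_{j+1}$ induces a tree, at most $N^{1/\rho}|X_j|-1$ edges meet $X_j$. Delete $X_j$ and repeat. This gives $q\le N(N^{1/\rho}-1)\le Nb/\rho$.

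(b) Choose a maximal set of centers at pairwise distance greater than $2\rho$. Grow cells from them by simultaneous breadth-first search. Each cell has radius at most $2\rho$. By the girth assumption, cells induce trees and at most one edge joins any two cells. With $n'$ cells, the quotient therefore has $n'-1+q$ edges, and $n'\ge2$. Each cell contains the $\rho$-ball of its center, hence at least $\rho+1$ vertices. ∎

## III. Problem Formulation

### A. System Model

Let $G=(V,E)$ be the undirected pre-discriminative graph, with $|V|=N$. A *link* is an edge of $G$ with a direction of transmission. Normal agents run

$$x_i(k+1)=x_i(k)+\kappa\sum_{j\in N_i^+(k)}\bigl(x_j(k)-x_i(k)\bigr),\qquad 0<\kappa<1/N,$$

where $N_i^+(k)$ is the set of selected in-neighbors. As in [3], misbehaving agents are detected, announced and isolated. Detection itself is not studied here.

### B. Attack Model

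An attack is a sequence $V=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_\tau\ne\varnothing$ of surviving sets. Put $G_t=G[A_t]$. The attack is *$F$-local* if every agent has at most $F$ neighbors in $V\setminus A_\tau$. The attacker may observe all earlier selections.

**Assumption 1.** Every $G_t$ is connected.

**Remark 1.** This assumption is necessary for a spanning tree to exist. It holds in the setting of [3], where $G$ is $(F+1)$-robust and the attack is $F$-local, because two components of $G_t$ would violate robustness.

**Definition 1 (Switching cost).** A *strategy with $K$ spare links* knows $G$ and, after seeing $A_t$, selects a set $\mathcal C_t$ of at most $|A_t|-1+K$ links of $G_t$. This set must contain a directed spanning tree, so that some root reaches all of $A_t$. The *switching cost* is

$$S=\sum_{t=1}^{\tau}|\mathcal C_t\setminus\mathcal C_{t-1}|.$$

The case $K=0$ is the resilient minimum communication of [3]. Every strategy yields consensus among the survivors, since the topology is eventually constant and contains a directed spanning tree [11]. The objective is to minimize $S$.

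## IV. Main Results

For upper bounds, we may assume that one agent is isolated per step. Indeed, the agents of $A_{t-1}\setminus A_t$ can be processed in decreasing order of their distance from $A_t$ in $G_{t-1}$. This preserves connectivity, and skipping the intermediate topologies cannot increase $S$.

### A. Design of a Repair Strategy with Minimum Communication

**Algorithm 1 (Shortest-path repair).** Maintain a rooted spanning tree in which each agent listens to its parent. When $v$ is isolated at step $t$:

1. Let $w$ be the parent of $v$. If $v$ was the root, make one child $w$ the new root.
2. Let $u_1,\dots,u_p$ be the children of $v$ other than $w$. Each is now the root of a detached tree.
3. For $i=1,\dots,p$, find a shortest path $u_i=y_0,\dots,y_\ell$ in $G_t$ to a vertex outside the current tree of $u_i$. Make $y_{j+1}$ the parent of $y_j$ for all $j<\ell$.

The analysis adapts the girth argument of Awerbuch, Azar and Bartal for online Steiner forests [12].

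**Theorem 1.** Under Assumption 1, Algorithm 1 is a strategy with no spare links.

(a) For every $F$-local attack, $S\le2Nb(F+\ln N)$.

(b) If every simple minor of $G$ has at most $\gamma$ times as many edges as vertices, then $S\le8\gamma N(1+\ln N)$ for every attack. For planar graphs one may take $\gamma=3$.

*Proof.* After a repair, each vertex of the repaired tree follows its old parents until it meets the path, and then follows the path out. Thus a repair merges two trees, and step 3 ends with one spanning tree.

Let $q_D$ count the repairs of length at least $D$, so that $S\le\sum_{D=1}^Nq_D$. Fix $D$. For an agent $v$ isolated at step $t$, let $X_v$ consist of $w$ and those $u_i$ whose repair has length at least $D$. When $u_i$ is processed, $w$ and all later $u_j$ lie outside its tree. Hence the members of $X_v$ are pairwise at distance at least $D$ in $G_t$.

Let $J$ consist of a spanning tree of $G_\tau$ and the edges from each isolated $v$ to $X_v$. It is connected and has $N-1+q_D$ edges. Every cycle of $J$ contains an isolated agent. If $v$ is the first of these to be isolated, its two cycle neighbors belong to $X_v$, and the rest of the cycle survives that step. So the girth is at least $D+2$.

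(a) Each repair corresponds to a distinct pair of an agent and an isolated neighbor, so $q_D\le FN$. Use this for $D<2b$, and Lemma 1(a) with $\rho=\lfloor D/2\rfloor$ otherwise:

$$S\le2bFN+2\sum_{\rho=b}^{N}\frac{Nb}{\rho}\le2Nb(F+\ln N).$$

(b) Apply Lemma 1(b) with $\rho=\lceil D/8\rceil-1$. The quotient is a minor of $G$, so $q_D\le8\gamma N/D$. Sum over $D$. ∎

Bound (a) loses in two ways: many agents can repeatedly lose their parents, and $J$ can have dense minors. The next two subsections remove both losses by using spare links.

### B. Construction of a Sparse Candidate Graph and a Backbone

Fix an integer $\Lambda\ge2$ and an ordering $e_1,\dots,e_m$ of $E$. Let $U_t$ be the set of agents of degree at least $\Lambda$ in $G_t$. These sets decrease with $t$. Define $H_t\subseteq G_t$ as the union of

- the first $\Lambda$ edges of $G_t$ at each agent, or all of them if there are fewer; and
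- the spanning forest of $G[U_t]$ obtained greedily in the given order.

Every edge of $G_t$ outside $H_t$ has its ends joined by a path in $H_t[U_t]$. In particular, $H_t$ is connected.

The following lemma uses the backward analysis [13] of the Karger–Klein–Tarjan sampling lemma [14].

**Lemma 2.** With probability at least $1-N^{-N}$, a uniformly random ordering satisfies

$$\Bigl|\bigcup_tE(H_t)\Bigr|\le3(\Lambda+1)N\log N$$

for all attacks simultaneously.

*Proof.* Fix an order in which all of $V$ is deleted; every attack is a prefix of such an order. Let $\alpha(e)$ and $\beta(e)$ be the last steps at which $e$ lies in $G_t$ and in $G[U_t]$, respectively, with value $-1$ if there is none.

For $E'\subseteq E$, let $\operatorname{core}(E')$ consist of the (up to) $\Lambda$ edges of $E'$ with largest $\alpha$ at each vertex, together with the spanning forest of $E'$ chosen greedily by decreasing $\beta$. Break ties by a fixed rule. The core has at most $k=(\Lambda+1)N$ edges.

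Suppose that $e_i\in H_t$. Then either fewer than $\Lambda$ earlier edges at one of its ends have $\alpha\ge\alpha(e_i)$, or its ends are not connected by earlier edges with $\beta\ge\beta(e_i)$. In both cases $e_i\in\operatorname{core}(\{e_1,\dots,e_i\})$.

Let $X$ count the indices with this last property. Given $e_{i+1},\dots,e_m$, the events for larger indices are determined, and the event for $i$ has probability at most $k/i$. Hence

$$\mathbb E\,2^X\le\prod_{i=1}^m(1+k/i)=\binom{m+k}{k}\le N^{2k}.$$

Markov's inequality gives $\Pr(X\ge3k\log N)\le N^{-k}\le N^{-2N}$. Take a union bound over the $N!$ deletion orders. ∎

From now on, fix an ordering with this property. It need not be kept secret.

**Definition 2 (Web).** An *$s$-web* is a subgraph partitioned into cells, each inducing in it a tree of diameter at most $s$, whose quotient is $\Lambda$-vertex-connected.

For an edge set $B$, let $d_B$ denote distance when edges of $B$ have length zero and all others have length one. The key fact is that one small set $B$ shortens all webs, at all scales.

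**Lemma 3.** Every connected graph on at most $N$ vertices has an edge set $B$ with $|B|\le120N/\Lambda$ such that, for every $s\ge0$, any two vertices of an $s$-web satisfy $d_B\le2000(s+1)$.

*Proof.* Balls will pay for paths, in the spirit of prize-collecting algorithms [15]. Start with $B=\varnothing$. Give each vertex one unit of money, and let an edge cost $\Lambda/120$. No balance will become negative, which proves the size bound.

A vertex is *fresh* while it holds its own unit. Otherwise it is assigned to a *deposit*, which has a site $z$ and an amount $\mu\ge\Lambda$. We perform rounds $r=4,16,64,\dots$, up to $16N$. At the start of round $r$, every vertex $y$ assigned to $(z,\mu)$ will satisfy

$$d_B(y,z)\le\min\{\mu/\Lambda,\ r/3\}.\tag{1}$$

*One round.* Let $d$ be the distance $d_B$ at the start of the round. The *wealth* of a ball is its number of fresh vertices plus the amounts of the deposits sited in it. A vertex is *rich* if its $r$-ball has wealth at least $\Lambda r/12$.

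Choose a maximal set of rich vertices, called *anchors*, at pairwise distance greater than $2r$. Their $r$-balls are disjoint. Form an auxiliary graph by joining anchors at distance at most $5r$.

For each component with $k\ge25$ anchors, buy shortest paths along a spanning tree of the component. This costs at most $(k-1)\Lambda r/24$. Pay from the $k$ balls, and put all their remaining money in one deposit at one of the anchors. Assign to it the fresh vertices of these balls and all vertices of the absorbed deposits.

The new amount exceeds the former wealth of any one of the $k$ balls by at least

$$(k-1)\Lambda r\left(\tfrac1{12}-\tfrac1{24}\right)\ge\Lambda r.$$

The $k$ anchors are now at distance zero from each other. Thus the distance from a vertex to its deposit grows by at most $r$, and it is at most $r$ for a newly assigned vertex. Since $r/3+r=4r/3$, condition (1) holds in the next round.

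*Webs.* We may assume $s<N$. Let $W$ be an $s$-web, and consider the first round with $r\ge4s$, so that $r\le16(s+1)$. If $W$ has $d$-diameter at most $2r$, we are done. Otherwise, every $x\in W$ has some $y\in W$ with $d(x,y)>r$. We show that $x$ is rich.

Consider the $r/4$ spheres $\{z:d(x,z)=j\}$ with $r/4<j\le r/2$. Each meets every $x$–$y$ path and avoids the cells of $x$ and $y$. By the connectivity of the quotient, each meets at least $\Lambda$ cells.

A sphere consisting of fresh vertices therefore contributes at least $\Lambda$ to the wealth of the $r$-ball of $x$. Any other sphere contains an assigned vertex, whose deposit lies in that ball by (1). Again by (1), the vertices of a deposit of amount $\mu$ meet at most $2\mu/\Lambda+1\le3\mu/\Lambda$ spheres. The wealth is thus at least $(\Lambda/3)(r/4)$, so $x$ is rich.

Every vertex of $W$ is now within $2r$ of an anchor. Anchors of adjacent vertices are within $4r+1\le5r$, so all these anchors lie in one component. If it has at least 25 anchors, the round leaves $W$ with diameter at most $4r$. Otherwise the diameter is at most $4r+23\cdot5r\le2000(s+1)$. Later rounds only decrease distances. ∎

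**Proposition 1.** For each $t$ there is a *backbone* $B_t\subseteq E(G_t)$ with $|B_t|\le125N/\Lambda$ and the following properties. Let $\delta_t$ be distance in $H_t\cup B_t$, with edges of $B_t$ of length zero. Then

- $\delta_t\le4$ within each component of $G[U_t]$, and between the ends of each edge of $G_t$;
- $\delta_t\le8000(s+1)$ within each $s$-web of $G_t$.

*Proof.* Start with the set given by Lemma 3 for $G_t$. Choose a maximal set of centers in $U_t$ with disjoint closed $H_t$-neighborhoods. There are at most $N/\Lambda$ centers, and each agent of $U_t$ can be assigned a center within two edges in $H_t$.

Scan the edges of $G[U_t]$. Whenever the centers of the two ends are not yet connected by backbone edges, connect them by at most five edges. This adds at most $5N/\Lambda$ edges and gives $\delta_t\le4$ within each component of $G[U_t]$. All other edges of $G_t$ lie in $H_t$. Consequently, $\delta_t$ is at most four times the distance in Lemma 3. ∎

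### C. Design of a Repair Strategy with Spare Links

Given $0<\varepsilon\le1$, set $c=64000$ and $\Lambda=\lceil1000c/\varepsilon\rceil$. Then $|B_t|\le\varepsilon N/(8c)$.

The strategy stores a working graph $\Gamma$ on $V$, a set $B\subseteq E(\Gamma)$, and a directed tree $T$. Its topology $\mathcal C_t$ consists of the links of $T$ and both directions of the edges of $B$, restricted to $A_t$. Isolated agents remain in $\Gamma$ only for bookkeeping.

**Algorithm 2 (Backbone repair).** Start with a directed spanning tree $T$ of $H_0$, with $B=B_0$ and $\Gamma=H_0\cup B_0$. When $v$ is isolated at step $t$:

1. Add $H_t$ to $\Gamma$.
2. *Retain* one edge of $\Gamma$ between $v$ and $A_t$. Remove the other such edges from $\Gamma$ and $B$, one at a time. After removing $vu$, add to $B$ a $v$–$u$ path of $\Gamma$ with the fewest edges outside $B$. Call this path a *patch*, and its number of new edges its *cost*.
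3. If $|B|>\varepsilon N/2$, begin a new *period*: replace $T$ by a directed spanning tree of the current topology, set $B=B_t$, and add $B_t$ to $\Gamma$.

**Theorem 2.** Under Assumption 1, Algorithm 2 is a strategy with $\varepsilon N$ spare links, and $S=O(\varepsilon^{-1}N\log N)$ for every attack. The implied constant is absolute.

*Proof.* **Step 1) Feasibility.** An edge to retain exists because $H_{t-1}\subseteq\Gamma$ is connected. Patches exist because this edge remains and $H_t$ is connected.

Each removed edge is replaced by a path usable in both directions. Hence the root of $T$ always reaches all survivors through $B$ and the links of $T$ remaining in $\Gamma$.

After each step, the only edges of $\Gamma$ meeting isolated agents are retained edges. The isolated agents therefore form trees, each attached to the survivors by one edge. A simple path between survivors avoids these trees. If the root lies in one of them, the survivor to which that tree is attached reaches all survivors. Thus $\mathcal C_t$ contains a directed spanning tree. It has at most $|A_t|-1+2|B|\le|A_t|-1+\varepsilon N$ links.

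**Step 2) Cycles of expensive edges.** Fix an integer $\rho\ge0$. Call a removed edge *expensive* if its patch costs more than $c(\rho+1)$, and let $q$ be the number of such edges. Let $J$ consist of these edges, all retained edges, and a spanning tree of $G_\tau$. It is connected and has $N-1+q$ edges.

Take a cycle of $J$. Let $v$ be its first isolated agent, isolated at step $t$, in a period whose backbone is $B_{t_0}$. We claim that

$$\text{the cycle has $\delta_{t_0}$-diameter greater than }\sigma:=8000(4\rho+1).\tag{2}$$

Suppose not. Each of the two cycle edges at $v$ is retained or removed at step $t$, and at most one is retained. Let $vu$ be the first to be removed. It is expensive, and the other edge is still in $\Gamma$ at that moment.

The rest of the cycle lies in $G_t$. Replace each of its edges outside $H_t$ by a path in $H_t[U_t]$. This gives a $v$–$u$ walk in $\Gamma-vu$. Since $U_t\subseteq U_{t_0}$, Proposition 1 puts every vertex of the walk within $\delta_{t_0}$-distance $\sigma+4$ of $v$.

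Measure distance in the current $\Gamma$, with edges of $B$ of length zero. At the start of the period this distance is at most $\delta_{t_0}$. Adding edges cannot increase it, and neither can removing an edge and then patching it. So, just before $vu$ is removed, the whole walk is within $\sigma+4$ of $v$.

Just after the removal, each vertex of the walk is within $\sigma+4$ of $v$ or of $u$. By considering the last vertex of the walk that is within $\sigma+4$ of $v$, we see that the patch costs at most $2\sigma+9\le c(\rho+1)$. This contradiction proves (2).

**Step 3) Few edges are expensive.** By (2) and Proposition 1, the girth of $J$ exceeds $8\rho+2$. Suppose that $q\ge2\Lambda N/(\rho+1)$. The quotient in Lemma 1(b) then has average degree at least $4\Lambda$. By Mader's theorem, $J$ contains a $4\rho$-web.

Repeatedly delete its vertices of degree one, which leaves a web $W$. From any vertex of $W$, two paths with different first edges lead out of its cell. The other cells together are connected, so every vertex of $W$ lies on a cycle.

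Choose a cycle of $W$ through the first isolated agent of $W$. All of $W$ is present when the corresponding period begins. Proposition 1 then contradicts (2). Hence

$$q<2\Lambda N/(\rho+1).\tag{3}$$

**Step 4) Total cost.** Let $M$ be the number of patches, $Y$ their total cost, and $P$ the number of periods. Summing (3) over $0\le\rho<N$ gives

$$Y\le cM+2c\Lambda N(1+\ln N).$$

Each edge is removed at most once, and it entered $\Gamma$ through some $H_t$ or a backbone. Also, the patches in each completed period cost more than $\varepsilon N/4$. Thus, by Lemma 2,

$$M\le3(\Lambda+1)N\log N+\frac{P\varepsilon N}{8c},\qquad P\le1+\frac{4Y}{\varepsilon N}.$$

Together these give $Y\le Y/2+O(\Lambda N\log N)$.

A new tree $T$ uses only links already in the topology. Every new link can therefore be charged to an insertion into $B$, with at most two links per insertion. Hence $S\le2Y+P\varepsilon N/(4c)=O(\Lambda N\log N)$. ∎

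**Remark 2.** Once the edge ordering is fixed, Algorithm 2 is deterministic and runs in polynomial time. Every agent that knows $G$, the ordering and the announced isolations can compute its own in-neighbors. The constants are large, so Algorithm 1 has the better guarantee at moderate sizes. Neither theorem bounds the depth of the tree.

## V. Examples and Discussions

### A. Performance Limits for All Strategies

Part (a) below merges paths with conflicting orientations, an idea used for online matching in [16]. Here the merges are produced by deletions from a graph known in advance.

**Theorem 3.** The following bounds hold for the expected cost of every randomized strategy, under some attack that is fixed in advance and satisfies Assumption 1.

(a) Fix $0<\eta\le1$. For all large $N$, there is a planar graph of maximum degree three on which a 1-local attack forces $S=\Omega(\eta^2N\log N)$ when $K\le(1-\eta)N$.

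(b) For $F\le(N-2)/4$, there is an $(F+1)$-robust graph on which an $F$-local attack forces $S\ge(N/8-1)\lfloor\log_{16}(F+1)\rfloor$ when $K\le N$.

*Proof.* (a) Choose $h$ with $100/\eta\le N/2^h<200/\eta$, and put $\ell=\lfloor N/2^h\rfloor-15$. A *piece of level 0* is a path with $\ell$ edges, called *base edges*.

To *wrap* a piece with ends $a_1,a_2$, add two vertices $\alpha,\beta$. Join each of them to each of $a_1,a_2$ through a separate new vertex, called a *connector*. A piece of level $j+1$ consists of two wrapped pieces of level $j$, an edge between their $\beta$-vertices, and a new end attached to each $\alpha$-vertex.

The piece of level $h$ is planar, has maximum degree three, and has $(\ell+15)2^h-14$ vertices. Extend one end by a path to obtain $N$ vertices. There are at least $(1-0.16\eta)N$ base edges.

At step $j+1$, toss an independent fair coin for each piece of level $j$. Isolate either the connectors of $\alpha a_1,\beta a_2$ or those of $\alpha a_2,\beta a_1$. The attack is 1-local. After step $j$, each piece of level $j$ is a path containing $s_j=\ell2^j$ base edges, and the survivors are connected.

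For such a piece $Q$, let $d_Q\le2s_j$ count the links on its base edges that are missing from $\mathcal C_j$. Since $|\mathcal C_j|\le(2-\eta)N$, we have $\sum_Qd_Q\ge\eta N/2$. By Cauchy–Schwarz,

$$\Psi_j:=\sum_Q\frac{d_Q^2}{s_j}\ge\frac{\eta^2N}{4},\qquad\text{while}\quad\Psi_0\le4N.$$

Let $M_j=\sum\min(d_Q,d_{Q'})$, summed over the pairs that form pieces of level $j+1$. In each piece, mark at least half of the missing links, all pointing the same way. With probability at least $1/4$, the marked links of both $Q$ and $Q'$ point toward the middle of the new path.

If a marked link then stays missing in both, the segment between them has no incoming link and must contain every root. This can happen for at most one pair. In each other such pair, all marked links of one piece are set up. Since $\sum_{j<h}s_j\le N$,

$$\mathbb ES\ge\tfrac18\sum_{j<h}\mathbb EM_j-N.\tag{4}$$

On the other hand,

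$$\frac{(d_Q+d_{Q'})^2}{2s_j}\le\frac{d_Q^2+d_{Q'}^2}{2s_j}+2\min(d_Q,d_{Q'}),$$

and dropping one link raises $\Psi_{j+1}$ by at most four. Thus

$$\Psi_{j+1}\le\tfrac12\Psi_j+2M_j+4|\mathcal C_j\setminus\mathcal C_{j+1}|.$$

At most $2N+S$ links are ever dropped. Summing over $j$ and using (4) yields $h\eta^2N/8\le26N+20\,\mathbb ES$. Since $h=\log N-O_\eta(1)$, some outcome of the coins gives the required attack.

(b) Take a clique on $2F+1$ agents and call $F+1$ of them *servers*. Join each agent outside the clique, called a *client*, to all servers. The graph is $(F+1)$-robust and has at least $N/2$ clients.

While $k\ge16$ servers survive, isolate all but a uniformly random set of $\lfloor k/16\rfloor$ of them. At most $F$ agents are isolated in total. Before each step, at least $N/4$ clients have at most eight in-neighbors. Each of these loses all its in-neighbors with probability at least $1/2$. Except for one possible root, every such client needs a new link. Each of the $\lfloor\log_{16}(F+1)\rfloor$ steps therefore costs at least $N/8-1$ in expectation. ∎

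**Remark 3.** The restriction $\eta>0$ is necessary. With $N$ spare links, one can use a spanning tree in both directions and replace only its lost edges. This gives $S\le2FN$ under $F$-local attacks. For fixed $F\ge1$, the worst-case cost therefore drops from order $N\log N$ to $O(N)$ exactly when the spare fraction reaches one.

### B. Performance Comparison with the ASNS Strategy

After each isolation, the ASNS strategy chooses a virtual leader and adds one to its diagonal entry in the Laplacian $L$ of $G_t$. We take unit edge weights. Let $\lambda>0$ be the smallest eigenvalue of the resulting matrix, and $\xi$ a positive eigenvector. Every other agent $x$ selects a nonempty set of neighbors $y$ with $\xi(y)<\xi(x)$.

**Theorem 4.** For infinitely many $N$, there are a 2-robust graph and a 1-local attack on which every execution of this strategy has $S=\Omega(N^2/\log^2N)$. This holds even if leaders and in-neighbors are chosen with knowledge of the whole attack.

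*Proof.* **Step 1) The graph.** For $h\ge2$, put $k=2^h$, $n=8h^2k$ and $m=2000n$. A *wing* attached to a vertex $\omega$ has the following parts.

- There are junctions $p_0=\omega,p_1,\dots,p_{2n}$. Consecutive junctions are joined by two paths of length two. The pair $p_{2i-1},p_{2i}$ has a third common neighbor $z_i$.
- The *top* $p_{2n}$ has $m$ pendant neighbors.
- The top is also the root of a complete binary tree with leaves $y_1,\dots,y_k$, from left to right. The edge above each node of height $j$ is subdivided into $8h2^j$ edges, giving $n$ edges in total.
- Consecutive leaves $y_a,y_{a+1}$ have a common neighbor $c_a$, called a *probe*.

A *gadget* consists of a wing, a mirror copy denoted by primes, and two *middle probes* joining $y_1$ to $y_1'$ and $y_k$ to $y_k'$. It has at most $3m$ vertices, all within distance $5n$ of $\omega$.

Take three gadgets and two pendant paths of length $m$, all sharing $\omega$. Add an agent $o$ adjacent to everything except the junctions other than $\omega$ and the agents $z_i,z_i'$. Then $N=\Theta(h^2k)$.

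Start with a triangle containing $o$ and $\omega$. Add the other vertices outward from $\omega$, with the $z$-agents last. Each has two earlier neighbors, so the graph is 2-robust.

The attack first isolates $o$. Then, for $i=1,\dots,n$ and in all three gadgets, it isolates $z_i$ before $z_i'$ if $i$ is odd, and $z_i'$ before $z_i$ if $i$ is even. It is 1-local. *Stage $i$* is the state between these two isolations.

Consider a gadget that contains no leader other than possibly $\omega$, at a stage where $z_i$ is absent and $z_i'$ is present. We shall prove that, for $a\le k/4$,

$$\xi(y_a)<\xi(c_a)<\xi(y_{a+1}),\qquad\xi(y_a')>\xi(c_a')>\xi(y_{a+1}').\tag{5}$$

**Step 2) Basic estimates.** One pendant path has no leader outside $\omega$. Take the test vector equal to the distance from $\omega$ on that path, and zero elsewhere. It gives $\lambda\le3/m^2$, so

$$5n\cdot3m\lambda<1/2.\tag{6}$$

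A unit electrical flow carries at most one unit on each edge. By superposition, if $g$ vanishes on a nonempty grounded set and $Lg=f$ elsewhere, then

$$|g(x)-g(y)|\le\|f\|_1\quad\text{on every edge }xy.\tag{7}$$

Normalize $\xi(\omega)=1$. On the rest of the gadget, $L\xi=\lambda\xi>0$. The minimum principle, (6) and (7) give $1\le\xi\le2$ there.

**Step 3) The antisymmetric part.** Write $p=p_{2i-1}$, $q=p_{2i}$ and $\theta=(\xi(q')-\xi(p'))/2$. On the unprimed wing put $w(x)=\xi(x)-\xi(x')$. Ground $\omega$ and the middle probes, where $w=0$. Subtracting the mirrored eigenvalue equations, and using the equation at $z_i'$, gives

$$Lw=\theta(\mathbf 1_q-\mathbf 1_p)+f,\qquad f=\lambda w-\tfrac12\lambda\xi(z_i')(\mathbf 1_p+\mathbf 1_q).$$

Let $\varphi$ be the grounded solution of $L\varphi=\mathbf 1_q-\mathbf 1_p$. Its current has two routes. The direct route has resistance one. The route through the tree and the ground has resistance at most $5n-2$. Hence the current $I$ through the tree satisfies

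$$I\ge\frac1{5n}=\frac{400}{m},\qquad\varphi(q)-\varphi(p)=1-I,\qquad|\varphi|\le1.$$

Applying (7) to $w-\theta\varphi$ gives $\|f\|_1\le3m\lambda(|\theta|+5n\|f\|_1)+2\lambda$. By (6),

$$\|f\|_1\le18|\theta|/m+4\lambda.$$

Now sum $L\xi=\lambda\xi$ over $q,q'$ and all gadget vertices beyond them. This set contains $2m$ pendant agents and has five boundary edges. Across each of the three primed edges, $\xi$ drops by at most $\theta$. Across each of the other two, it drops by at most $\theta+(w(q)-w(p))/2$. Therefore

$$2m\lambda\le(6-I)\theta+2\|f\|_1.$$

The last two inequalities imply

$$\theta\ge m\lambda/4>0,\qquad\|f\|_1\le34\theta/m.\tag{8}$$

**Step 4) The current through the probes.** By left–right symmetry, current $I/2$ leaves through each middle probe. No tree or probe edge carries more than $I$, so $\varphi$ differs by at most $2I$ on consecutive leaves.

For a binary-tree node $u$ of height $j<h$, let $I_u$ be the current entering from above. The average potential drop from its parent to the leaves below $u$ is $I_uR_j$, where

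$$R_j=\sum_{l=0}^j8h2^l\,2^{l-j}\ge8h2^j.$$

For siblings $u_1,u_2$, the average leaf potentials differ by at most $2I\cdot2^j$. Hence $|I_{u_1}-I_{u_2}|\le I/(4h)$.

An initial segment of the leaves splits at most one subtree at each height. Each such subtree contributes at most $I/(8h)$ to the deviation from uniform distribution of the current. So the first $a$ leaves receive at most $Ia/k+I/8$ from the tree.

For $a\le k/4$, at least $I/8$ therefore flows through $c_a$ toward $y_1$. By (7) and (8),

$$w(y_{a+1})-w(y_a)\ge\theta I/4-2\|f\|_1\ge32\theta/m\ge8\lambda.\tag{9}$$

**Step 5) The symmetric part.** On the two trees and all probes, $\xi(x)+\xi(x')$ solves $Lg=\lambda g$ except at the tops, where its values agree. By (6) and (7), such a solution is determined by its values at the tops.

Every leaf has two probe neighbors. We can thus construct a solution that equals $1$ on the leaves and $2/(2-\lambda)$ on the probes, by solving upward through the trees. Its common value at the tops is nonzero, by uniqueness. It follows that $\xi(x)+\xi(x')$ is a multiple of this solution, and so is constant on the leaves.

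By (9), $\xi(y_{a+1})-\xi(y_a)\ge4\lambda$, and the primed difference is its negative. The value at a probe exceeds the mean of its neighbors by $\lambda\xi/2\le\lambda$. This proves (5).

Finally, the leaders of stages $i$ and $i+1$ exclude at most two gadgets. In a remaining gadget, apply (5) at one stage and its mirror image at the other. Each $c_a$ with $a\le k/4$ has exactly one admissible in-neighbor at each stage, and the two differ. Hence $S\ge(n-1)k/4=\Omega(N^2/\log^2N)$. ∎

**Remark 4.** On the same instances, Algorithm 1 uses the minimum number of links and costs $O(N\log^2N)$.

## VI. Conclusion

For undirected candidate graphs whose survivors remain connected, the optimal worst-case switching cost is $\Theta(N\log N)$ at every fixed spare fraction strictly between zero and one. The same order is optimal for planar graphs without spare links. Eigenvector-based selection can cost almost a factor $N$ more, even on robust graphs.

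Two gaps remain. Without spare links on general graphs, the bounds differ by a factor $O(F+\log N)$. Also, the graph in Theorem 3(a) is not 2-robust, so it is open whether $(F+1)$-robustness with constant $F$ permits linear cost at spare fractions below one.
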